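# Optimal Trading Filters under Random Volatility and Liquidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor who forecasts returns must also anticipate the risk and liquidity under which positions will be held. For one asset and constant friction, Smerlak solved the stationary quadratic trading problem with transient impact by a conditional forecast followed by a causal filter. We extend this solution to stationary random friction that is revealed over time. A single adapted random kernel weights the forecast and executes it, and net value remains half the forecast's mean square. For several assets we prove this when friction, in a suitable control variable, has integrable memory and is coercive on adapted strategies. For one asset with no exposure bleeding and a deterministic, smooth, convex decay kernel, we remove boundedness and coercivity. The formula then holds for every positive stationary volatility process and every signal of finite Markowitz value, with a nonnegative kernel that decreases with volatility. We also solve two single-asset power-law markets with bleeding: one with fluctuating depth and no risk penalty, and one with noisy exposure, up to a scalar equation.

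## I. Introduction

A position opened on today's forecast will be held and unwound in tomorrow's market. Volatility may have risen by then, and liquidity may have fallen. When impact is transient, the investor must weigh these possibilities together with the memory of all earlier trades.

Smerlak [1] solved the stationary quadratic problem for one asset with constant friction. Let $\mathsf F=\mathsf F_-\mathsf F_+$ be the Wiener–Hopf factorization of the friction operator, and let $\mathsf P$ condition on current information. For a return predictor $\alpha$, the optimal position and its value are
$$\pi^\star=\mathsf F_+^{-1}\mathsf P\mathsf F_-^{-1}\alpha,\qquad v^\star=\tfrac12\mathbb E\big[(\mathsf P\mathsf F_-^{-1}\alpha)_t^2\big].\tag{1}$$
This result allows general signals and power-law propagators [2]. It assumes a deterministic friction spectrum bounded away from zero, together with a range condition on $\mathsf F_+$. Random friction has no such spectrum. Factoring each realization does not solve the problem, since the factor generally depends on future market conditions and may not even exist.

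In this paper we extend (1) to random friction in an arbitrary shift-covariant filtration. Theorem 1 treats several assets, assuming integrable memory and coercivity on adapted strategies. It covers bounded stochastic covariances and random cross-impact. It also covers power-law markets with regime-switching or diffusive depth and no instantaneous cost, given either bleeding or a long-lag cutoff. The main step is to show that the adapted factor and its inverse are integrable over the whole past, so that they act on stationary signals.

Common volatility models are neither bounded nor bounded away from zero. Theorem 2 removes both restrictions for one asset with ordinary holdings and deterministic, smooth, convex impact decay. It applies to every positive stationary risk process, with no moment, regularity or Markov assumption, provided the signal has finite frictionless value. The kernel is a monotone limit of explicit positive series.

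Two examples show what changes. With fluctuating depth, a very slow Ornstein–Uhlenbeck (OU) signal keeps a positive value in a market where it would be worthless at constant depth. With noisy bleeding, a signal independent of the noise has the value (1) at a larger inventory penalty, fixed by one scalar equation.

General propagators with signals are solved in [3], and with cross-impact in [4], on finite horizons with deterministic friction and positive instantaneous cost. Random liquidity and volatility have been studied for instantaneous costs [5,6] and for exponentially relaxing impact [7,8]. Quadratic control with random coefficients goes back to Bismut [9]. Its ergodic finite-dimensional [10] and infinite-dimensional [11] versions use backward Riccati equations with bounded coefficients in a Brownian filtration. Volterra control with deterministic coefficients and multiplicative noise is treated in [12,13]. To our knowledge, these results give neither the stationary factorization of Theorem 1 nor the unbounded, noncoercive solution of Theorem 2.

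We construct the factor from a half-line equation, following Krein [14]. Factorizations of positive operator-valued symbols [15] and of multi-Toeplitz operators [16] are the closest abstract precedents. Our kernels are only strongly measurable, and we control them with a version of Sjöstrand's localization argument [17]. Positivity comes from the classical fluctuation theory of Lévy processes [18].

Section II states the general results and Section III gives explicit policies. Section IV compares signal values, and Section V discusses scope. The proofs are in the appendices.

## II. Optimal trading filters

We first describe friction in terms of filters with random coefficients. We then solve the coercive problem and the problem with arbitrary volatility.

### A. The trading problem with random friction

There are $d$ assets. As in [1], sans-serif capitals denote operators and $\widehat\varphi(\omega)=\int e^{i\omega t}\varphi(t)dt$.

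*Information.* The probability space has separable $L^2$. It carries a jointly measurable, measure-preserving flow $\vartheta_t$ and a complete filtration $\mathcal F_t=\vartheta_t^{-1}\mathcal F_0$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and identify a stationary process $x_t=x\circ\vartheta_t$ with $x$. Signals and market coefficients are stationary and adapted, and may depend on each other in any way.

We use two Hilbert spaces. The stationary adapted processes form $\mathcal M=L^2(\mathcal F_0;\mathbb R^d)$. The adapted processes with $\mathbb E\int_{\mathbb R}|y_t|^2dt<\infty$ form $\mathcal K$. On both, $\partial$ is the time derivative, and functions of $\partial$ are defined through its symbol $-i\omega$.

*Objective.* The position obeys $\partial\pi=u-\beta\pi$, where $u$ is the trading rate and $\beta_t\ge0$ is a scalar bleeding rate. The investor maximizes
$$J=\mathbb E[\alpha_t^\top\pi_t]-\tfrac12\mathbb E[\pi_t^\top\Lambda_t\pi_t]-\mathbb E[u_t^\top I_t].\tag{2}$$
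Here $\Lambda_t\ge0$ is risk aversion times the current return covariance, and $I_t$ is the price displacement caused by trading.

*Adapted filters.* An adapted filter acts by
$$(\mathsf Ax)_t=a^0_tx_t+\int_{-\infty}^ta(t,s)x_s\,ds.\tag{3}$$
The instantaneous coefficient $a^0$ is a stationary adapted matrix, and the matrix $a(t,s)=a(0,s-t)\circ\vartheta_t$ is $\mathcal F_t$-measurable. Let $\mathcal W$ be the class of filters with *integrable memory*, meaning that
$$\|\mathsf A\|_1=\|a^0\|_\infty+\int_0^\infty\big\|\mathbb E_0[a(\tau,0)^\top a(\tau,0)]\big\|_\infty^{1/2}d\tau<\infty.\tag{4}$$
Such filters are bounded on $\mathcal M$ and on $\mathcal K$. On either space the adjoint is a conditional forecast:
$$(\mathsf A^*x)_t=a_t^{0\top}x_t+\mathbb E_t\int_t^\infty a(r,t)^\top x_r\,dr.\tag{5}$$

*Friction.* We parametrize positions by a control $y\in\mathcal M$ and consider problems of the form
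$$\pi=\mathsf Ry,\qquad J=\langle\alpha,\mathsf Ry\rangle-\tfrac12\langle y,\mathsf Ty\rangle,\qquad\mathsf T=\mathsf A+\mathsf A^*,\quad\mathsf A\in\mathcal W.\tag{6}$$
We call $\mathsf T$ *coercive* if $\mathsf T\ge m$ on $\mathcal K$ for some $m>0$. This condition concerns only the expected cost of adapted strategies.

*Markets.* For power-law impact with random depth we take
$$I_t=q_t^\top\int_{-\infty}^tg(t-s)\,q_su_s\,ds,\qquad\widehat g(\omega)=(\theta_m^2+\omega^2)^{\nu-1},\tag{7}$$
with $g$ extended evenly, $1/2<\nu<1$ and $\theta_m\ge0$. We assume that the matrices $q$ and $q^{-1}$ are bounded and that
$$\int_0^1\big\|\mathbb E_0|q_r-q_0|^2\big\|_\infty^{1/2}\,r^{\nu-2}dr<\infty.\tag{8}$$
The norm in (8) is $O(\sqrt r)$ for finite-state Markov chains and for Itô processes with bounded drift and volatility, both relative to $(\mathcal F_t)$. These processes therefore qualify.

**Proposition 1 (Markets).** *Let $\Lambda$ and $\beta$ be bounded, and let $\varepsilon>0$. In each case below, (2) has the form (6) with $\mathsf R\in\mathcal W$ and $\mathsf T$ coercive.*

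- *(a) $I=\frac12\eta u+\mathsf Gu$, where $\eta\ge\varepsilon$ is bounded and symmetric, $\mathsf G\in\mathcal W$, $\mathsf G+\mathsf G^*\ge0$ on $\mathcal K$, and $\Lambda\ge\varepsilon$.*
- *(b) Impact (7) with $\theta_m>0$ and $\Lambda\ge\varepsilon$.*
- *(c) Impact (7) with $\theta_m=0$, $\beta\ge\varepsilon$ and $\Lambda\ge0$.*
- *(d) Impact (7) with $\theta_m=0$, $\beta=0$, constant $q$ and $\Lambda\ge\varepsilon$.*

As in [1], strategies with square-integrable rates and finite cost are completed in the friction norm. Appendix B gives the controls and the proof.

### B. Adapted Wiener–Hopf solution

**Theorem 1 (Coercive random friction).** *Let $\mathsf T=\mathsf A+\mathsf A^*$, with $\mathsf A\in\mathcal W$, be coercive.*

*(i) There is a unique $\mathsf B\in\mathcal W$, with inverse in $\mathcal W$ and positive definite symmetric instantaneous coefficient, such that $\mathsf T=\mathsf B^*\mathsf B$ on $\mathcal K$. The same identity holds on $\mathcal M$.*

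*(ii) Let $\mathsf R$ be bounded on $\mathcal M$ and put $\mathsf H=\mathsf R\mathsf B^{-1}$. For every $\alpha\in\mathcal M$, problem (6) has the unique optimal control $y^\star=\mathsf B^{-1}z$, and*
$$z=\mathsf H^*\alpha,\qquad\pi^\star=\mathsf Hz,\qquad v^\star=\tfrac12\mathbb E|z_t|^2.\tag{9}$$

*(iii) Let $\mathsf R\in\mathcal W$. The supremum of $\langle1_{[0,L]}\alpha,\mathsf Ry\rangle-\frac12\langle y,\mathsf Ty\rangle$ over all $y\in\mathcal K$ is $Lv^\star+o(L)$ as $L\to\infty$. The control $1_{[0,L]}y^\star$ attains it up to $o(L)$.*

*(iv) Suppose $\mathsf A$ is adapted to a smaller shift-covariant filtration $(\mathcal G_t)$, and $\mathbb E_0X=\mathbb E[X\mid\mathcal G_0]$ for every $t$ and every integrable $\mathcal G_t$-measurable $X$. Then $\mathsf B$ is the factor computed in $(\mathcal G_t)$.*

When $\mathsf R\in\mathcal W$, the filter $\mathsf H$ has a kernel $h$. Counting its instantaneous coefficient as an atom at zero lag, we can write (9) as
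$$z_t=\mathbb E_t\int_t^\infty h(r,t)^\top\alpha_r\,dr,\qquad\pi^\star_t=\int_{-\infty}^th(t,s)z_s\,ds.\tag{10}$$
We read $h(\cdot,t)$ as an exposure plan that starts at time $t$ and is revised as the market changes. The forecast $z_t$ is the expected gain of that plan, and it also sets the plan's size.

By (iii), nonstationary strategies cannot earn a higher long-run rate. By (iv), the factor depends only on market history whenever other information does not help predict the market. With $\mathsf T=1$ and $\mathsf R=\mathsf F_+^{-1}$ we recover (1). Coercivity is necessary for (i), because $\mathsf B^{-1}$ is bounded.

*A market with no pathwise factor.* In case (a), take $d=1$, $\beta=0$ and the propagator $e^{-\theta_m(t-s)}\gamma_s$ of [7,8]. Let $\gamma$ be a Markov chain switching between $0<\gamma_1<\gamma_2$ at rate $\theta_\gamma$, with generator $\mathcal L$. Dynkin's formula for $(\mathsf Gu)^2/(2\gamma)$ gives
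$$\langle u,\mathsf Gu\rangle_{\mathcal K}=\mathbb E\int(\mathsf Gu)_t^2\Big(\frac{\theta_m}{\gamma_t}-\frac12(\mathcal L\gamma^{-1})_t\Big)dt.$$
This is nonnegative if $2\theta_m\ge\theta_\gamma(\gamma_2/\gamma_1-1)$, and Theorem 1 then applies for every $\eta>0$. An investor with foresight could buy one unit just before a downward switch and sell it just after. The transient cost tends to $-(\gamma_2-\gamma_1)/2$ as this round trip shortens. For small $\eta$ the realized friction is therefore indefinite and has no factorization $\mathsf F_-\mathsf F_+$.

### C. Arbitrary stochastic volatility

Now take $d=1$, $\beta=0$ and $I_t=\frac12\eta u_t+\int_0^\infty g(\tau)u_{t-\tau}d\tau$, with constant $\eta\ge0$. We assume that $g$ is deterministic, convex and $C^2$ on $(0,\infty)$, integrable near zero, and vanishing at infinity. Exponential and power-law kernels are included.

Since $g(t)=\int_0^\infty(\tau-|t|)_+\,g''(\tau)d\tau$, the objective becomes $J=\mathbb E[\alpha\pi]-\frac12Q_\Lambda(\pi)$, where
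$$Q_\Lambda(\pi)=\mathbb E[\Lambda\pi^2]+\eta\sup_{\tau>0}\frac{\mathbb E(\pi_\tau-\pi_0)^2}{\tau^2}+\int_0^\infty\mathbb E(\pi_\tau-\pi_0)^2g''(\tau)\,d\tau\tag{11}$$
and $0\cdot\infty=0$. We admit every stationary adapted position with $Q_\Lambda(\pi)<\infty$, even if its variance is infinite. For constant risk $\lambda$, write $\mathsf H_\lambda=\mathsf F_+^{-1}$ for the filter in (1) and $h_\lambda$ for its kernel. Let $[\,\cdot\,]_+$ retain strictly positive lags.

**Theorem 2 (Arbitrary volatility).** *In this market, let $\Lambda$ be any stationary adapted process with values in $(0,\infty]$. There is an adapted filter $\mathsf H_\Lambda$ with a finite nonnegative kernel $h_\Lambda$, not necessarily in $\mathcal W$, with the following properties.*

*(i) For every signal with $\mathbb E[\alpha^2/\Lambda]<\infty$, the integrals in (10) converge absolutely almost surely, and (9) gives the unique optimal position and its value.*

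*(ii) If $\Lambda\le\Lambda'$, then $h_\Lambda\ge h_{\Lambda'}$ almost everywhere. In particular, $0<\lambda_0\le\Lambda\le\lambda<\infty$ implies $h_\lambda(t-s)\le h_\Lambda(t,s)\le h_{\lambda_0}(t-s)$.*

*(iii) If $0<\lambda_0\le\Lambda\le\lambda<\infty$, put $\mathsf V=\mathsf H_\lambda^*(\lambda-\Lambda)\mathsf H_\lambda$ and $c=1-(h^0_\lambda)^2(\lambda-\Lambda)$. Then*
$$\mathsf H_\Lambda=\mathsf H_\lambda\big(1+[\mathsf V]_++[\mathsf V[\mathsf V]_+]_++\cdots\big)c^{-1/2},\tag{12}$$
*with geometric convergence in the norm (4). In general, $h_\Lambda=\lim_{\varepsilon\downarrow0}\lim_{n\to\infty}h_{(\Lambda\vee\varepsilon)\wedge n}$, and both limits are monotone.*

The condition on the signal says that its frictionless Markowitz value $\frac12\mathbb E[\alpha^2/\Lambda]$ is finite. Stationary lognormal, rough and heavy-tailed volatilities are all allowed. The value $\Lambda=\infty$ describes periods in which the book must be flat.

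If $\mathbb E\Lambda<\infty$, the signal $\alpha=\Lambda$ has optimal position $1$, so $\mathsf H_\Lambda\mathsf H_\Lambda^*\Lambda=1$. The optimal position is then an average of forecast Markowitz positions $\alpha/\Lambda$, with nonnegative weights summing to one. This extends the target-portfolio rule of Gârleanu and Pedersen [19].

## III. Explicit solutions

We evaluate the filter in two single-asset markets with a constant bleeding rate $\beta>0$.

### A. Fractional trading with fluctuating depth

In case (c) of Proposition 1, set $\Lambda=0$ and write $\mu=1/q$. Then $\mathsf T=1$ and
$$\mathsf H=(\partial+\beta)^{-1}\mu\,\partial^{1-\nu}.\tag{13}$$
Let $\mu$ be a two-state Markov chain with mean $\bar\mu$ and relaxation rate $\theta_q$. Let $\alpha$ be an independent OU signal with rate $\theta_s$ and variance $s_\alpha^2$, and let these two processes generate the filtration.

If $\mathbb E_tx_{t+r}=e^{-\theta r}x_t$, the adjoint of $(\partial+\beta)^{-1}$ multiplies $x$ by $1/(\theta+\beta)$. By (B1), the adjoint of $\partial^{1-\nu}$ multiplies it by $\theta^{1-\nu}$. We apply this to $\alpha$ and to $(\mu-\bar\mu)\alpha$, whose rates are $\theta_s$ and $\theta_s+\theta_q$, and obtain
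$$z_t=\frac{\bar\mu\,\theta_s^{1-\nu}+(\mu_t-\bar\mu)(\theta_s+\theta_q)^{1-\nu}}{\theta_s+\beta}\,\alpha_t,\qquad u^\star=\mu\,\partial^{1-\nu}z.\tag{14}$$

### B. Noisy bleeding

Exposure may also fluctuate between trades:
$$d\pi_t=(u_t-\beta\pi_t)dt+\sigma\pi_t\,dZ_t,$$
where $Z$ is an $(\mathcal F_t)$-Brownian motion with shift-covariant increments. Take constant risk $\lambda>0$ and a deterministic impact spectrum $\widehat g$. We assume that $1/[(\beta^2+\omega^2)\widehat g]=|\widehat r|^2$, where $\widehat r$ is outer, positive on the positive imaginary axis, and the transform of a deterministic $\mathsf R\in\mathcal W$. This covers instantaneous costs and, by Appendix B, power-law impact.

The admissible pairs $(y,\pi)\in\mathcal M^2$ satisfy
$$\pi=\mathsf Ry+n,\qquad n_t=\sigma\int_{-\infty}^te^{-\beta(t-s)}\pi_s\,dZ_s,\tag{15}$$
and their friction is $\frac12(\|y\|^2+\lambda\|\pi\|^2)$. For $\ell>0$, let $\widehat f_{\ell,+}$ be the outer factor of $\ell+(\beta^2+\omega^2)\widehat g$. Let $\mathsf H_\ell$ have symbol $1/\widehat f_{\ell,+}$, and put $c_\ell=1/\widehat f_{\ell,+}(i\beta)$.

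**Proposition 2 (Effective risk).** *For every $\sigma$, the equation*
$$1-\frac\lambda\ell=\frac{\sigma^2}{2\beta}\big(1-\ell c_\ell^2\big)\tag{16}$$
*has a unique root $\ell\ge\lambda$. For every $\alpha\in\mathcal M$, the unique optimal position and its value are given by (9), with $\mathsf H=(1-\Sigma)^{-1}\mathsf H_\ell$ and*
$$(\Sigma x)_t=\sigma\int_{-\infty}^tp(t-s)x_s\,dZ_s,\qquad\widehat p(\omega)=\frac{1-\ell c_\ell/\widehat f_{\ell,+}(\omega)}{\beta-i\omega}.\tag{17}$$
*If $\alpha_0$ is orthogonal to all square-integrable Itô integrals against $Z$, then $z=\mathsf H_\ell^*\alpha$, and $v^\star$ is the value (1) with $\lambda$ replaced by $\ell$.*

The last condition holds when the signal is independent of $Z$ and generates the filtration together with the increments of $Z$. The kernel $p$ describes how each exposure shock is unwound. For instantaneous costs, (16) reduces to Wonham's scalar Riccati equation [20].

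## IV. The value of predictive signals

We compare OU signals of fixed variance $s_\alpha^2$ for one asset. We assume that the signal is independent of the market coefficients, and that the signal and these coefficients generate the filtration. By Theorem 1(iv), and by passage to the limit in Theorem 2, the kernel depends only on market history. Hence
$$z_t=\rho_t\alpha_t,\qquad v^\star=\tfrac12s_\alpha^2\,\mathbb E[\rho_t^2],\qquad\rho_t=\mathbb E_t\int_0^\infty e^{-\theta_s\tau}h(t+\tau,t)\,d\tau.\tag{18}$$
The random gain $\rho_t$ replaces the constant $1/\widehat f_+(i\theta_s)$ of [1].

*Ordinary holdings.* In the market of Theorem 2, suppose $\mathbb E[1/\Lambda]<\infty$. Since $h\ge0$, value is a completely monotone function of $\theta_s$. Slower signals are thus worth at least as much, whatever the volatility dynamics. As $\theta_s\downarrow0$, value increases to $s_\alpha^2$ times the value of the constant signal $1$. This limit lies between $s_\alpha^2/(2\mathbb E\Lambda)$, obtained from a constant position, and the frictionless value $\frac12s_\alpha^2\mathbb E[1/\Lambda]$.

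*Bleeding exposure.* In the market of Section III A, (14) gives
$$v^\star=\frac{s_\alpha^2}{2(\theta_s+\beta)^2}\Big[\bar\mu^2\theta_s^{2-2\nu}+\operatorname{Var}(\mu)\,(\theta_s+\theta_q)^{2-2\nu}\Big].\tag{19}$$
The first term is the constant-depth value found in [1], and it vanishes as $\theta_s\downarrow0$. The second has a positive limit. The investor times purchases and sales so that exposure is replenished while the weighted flow $qu$ has little persistent component.

## V. Scope and extensions

*Constant friction.* Lemma 2 in Appendix C shows that the range condition in [1, Proposition 1] follows from the spectral assumptions made there. It need not be checked market by market.

*Nonseparable convex costs.* The nonlinear extension in [1] requires a single causal change of variables that separates the cost. Random factors give a representation without that requirement. Subtract from a coercive problem (6) a finite sum $\sum_j\mathbb E\,\phi_j(\mathsf C_jy)$ with $\mathsf C_j\in\mathcal W$. Suppose each $\phi_j$ is convex and $C^2$, with bounded Hessian and $\nabla\phi_j(0)=0$. Sums of this type arise from concave impact with several decay rates [21].

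Strong concavity gives a unique maximizer $y^\star$. With the standard secant matrices $M_j=\int_0^1\nabla^2\phi_j(s\,\mathsf C_jy^\star)\,ds$, its first-order condition is
$$\Big(\mathsf T+\sum_j\mathsf C_j^*M_j\mathsf C_j\Big)y^\star=\mathsf R^*\alpha.$$
Each $M_j$ is bounded, adapted and nonnegative, so the operator on the left satisfies the hypotheses of Theorem 1. Its filter gives $\pi^\star=\mathsf H\mathsf H^*\alpha$ exactly. This representation is implicit, because the effective friction depends on the optimal policy.

*Limitations.* Theorem 2 rests on positivity. We do not prove it for several assets, bleeding exposure or random impact. Proposition 1 omits random depth when $\theta_m=\beta=0$. Outside Section III, the kernel is given by a linear equation or by limits of series rather than in closed form.

## VI. Conclusion

The separation of optimal trading into a forecast and a causal response does not depend on friction being constant. In the markets studied here, one adapted kernel performs both steps, and the mean square of the forecast measures net value. For ordinary holdings of one asset with convex impact decay, this remains true under any positive stationary volatility. Whether it extends to several assets with unbounded, degenerate covariances remains open.

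## Appendix A: Adapted factorization

### 1. An algebra of kernels

We turn random filters into deterministic convolutions with operator values. The map $y\mapsto(y_t\circ\vartheta_{-t})_t$ identifies $\mathcal K$ with $L^2(\mathbb R;\mathcal M)$.

Let $\mathcal B$ consist of pairs $(c,k)$, where $c$ is a bounded operator on $\mathcal M$ and $k$ is a strongly measurable operator function on $\mathbb R$, with finite norm $\|c\|+\int\|k(\tau)\|d\tau$. We treat $c$ as an atom at zero lag and take operator integrals in the strong sense. Then $\mathcal B$ is a Banach algebra under convolution, with involution $k^*(\tau)=k(-\tau)^*$. It acts faithfully on $\mathcal K$ by convolution, and on $\mathcal M$ through $c+\int k$. Both actions respect products and adjoints.

The filter (3) corresponds to $c=a^0$ and $k(\tau)x=a(0,-\tau)x_{-\tau}$ for $\tau>0$. Conditioning on $\mathcal F_{-\tau}$ shows that its norm is (4). For every bounded scalar $\mathcal F_0$-measurable $\xi$, acting by multiplication,
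$$c\,\xi=\xi\,c,\qquad k(\tau)\,\xi=\xi_{-\tau}\,k(\tau)\quad(\tau>0).\tag{A1}$$
Conversely, suppose an element of $\mathcal B$ vanishes at negative lags and satisfies (A1). Let $a(0,-\tau)$ have columns $k(\tau)e_j$, where $e_j$ are the constant basis vectors, and define $a^0$ likewise. Then (3) holds for bounded $x$, and by density for all $x$. Thus these two conditions characterize $\mathcal W$, which is a closed subalgebra.

Applying (A1) to shifts of $\xi$, and taking adjoints at negative lags, we find that every element of $\mathcal W+\mathcal W^*$ satisfies
$$k(\tau-r)\,\xi_{-r}=\xi_{-\tau}\,k(\tau-r),\qquad\tau,r\ge0.\tag{A2}$$
For $\mathsf A_1,\mathsf A_2\in\mathcal W$, the product $\mathsf A_1^*\mathsf A_2$ has at positive lags the adapted kernel
$$a^{0\top}_{1,t}a_2(t,s)+\mathbb E_t\int_t^\infty a_1(r,t)^\top a_2(r,s)\,dr.\tag{A3}$$
The same applies to its adjoint, so $\mathcal W^*\mathcal W\subset\mathcal W+\mathcal W^*$. In particular, the operators $\mathsf T$ allowed in (6) are closed under sums and under $\mathsf T\mapsto\mathsf C^*\mathsf T\mathsf C$ with $\mathsf C\in\mathcal W$.

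### 2. The half-line equation

Coercivity gives square-integrable solutions, whereas stationary signals require integrable ones. Let $X$ be the Banach space of strongly measurable operator functions $w$ on $\mathbb R_+$ with $\|w\|_1=\int\|w(\tau)\|d\tau<\infty$. We extend them by zero to negative lags.

**Lemma 1.** *Let $(1,k)\in\mathcal B$ be self-adjoint and at least $m\in(0,1]$ on $\mathcal K$. Put $(Kw)(\tau)=\int_0^\infty k(\tau-r)w(r)dr$ for $\tau>0$. Then $1+\zeta K$ is invertible on $X$ for all $\zeta\in[0,1]$.*

*Proof.* Let $\kappa(\tau)=\|k(\tau)\|$. We prove $\|w\|_1\le C\|(1+K)w\|_1$ using only the lower bound $m$ and the majorant $\kappa$. Both also serve for $\zeta k$, so the estimate is uniform in $\zeta$. The method of continuity [22, Theorem 5.2] then carries invertibility from $\zeta=0$ to all of $[0,1]$.

*Localization.* Choose $\epsilon>0$ so that $\kappa_\epsilon(\tau)=(1-e^{-\epsilon|\tau|})\kappa(\tau)$ has integral at most $m/4$. Define
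$$\chi_t(s)=e^{-\epsilon|s-t|},\qquad N_w(t)=\sup_{\|x\|\le1}\|\chi_t\,w(\cdot)x\|_{L^2(\mathbb R;\mathcal M)}.$$
Suppose $w\in X$ and $\int N_w<\infty$. Then $N_w$ is finite everywhere. For $y=w(\cdot)x$, coercivity gives $m\|\chi_ty\|\le\|(1+K)\chi_ty\|$. By Minkowski's inequality,
$$\|K\chi_ty-\chi_tKy\|\le\int\kappa(\tau)\,\|(\chi_t-\chi_{t-\tau})y\|\,d\tau.$$
Since $|\chi_t-\chi_{t-\tau}|\le(1-e^{-\epsilon|\tau|})(\chi_t+\chi_{t-\tau})$, we obtain
$$mN_w\le N_{(1+K)w}+\tfrac m4N_w+\kappa_\epsilon*N_w.$$
Integration over $t\in\mathbb R$ gives
$$\int N_w\le\frac2m\int N_{(1+K)w}.\tag{A4}$$

*Singular kernels.* Split $K=K_1+K_2$, where $K_1$ keeps the lags with $|\tau|\le n$ and $\kappa(\tau)\le n$. Choose $n$ so that the corresponding majorants $\kappa_1,\kappa_2$ satisfy $\int\kappa_2\le1/2$. Because $\kappa_1$ is bounded with compact support, for $v\in X$ and $0\le\varphi\in L^1$ we have
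$$\|K_1v(t)\|\le CN_v(t),\qquad\int N_v\le C\int\varphi\quad\text{if }\|v(\cdot)\|\le\kappa_1*\varphi.\tag{A5}$$
The first bound is Cauchy–Schwarz. The second follows from Minkowski's inequality and $\|\chi_t\,\kappa_1(\cdot-r)\|_2\le Ce^{-\epsilon|t-r|}$.

Given $w\in X$, put $f=(1+K)w$, $w_1=(1+K_2)^{-1}f$ and $w_2=w-w_1$. Then $\|w_1\|_1\le2\|f\|_1$, and
$$w_2=-(1+K_2)^{-1}K_1w,\qquad(1+K)w_2=-K_1w_1.$$
The Neumann series in the first identity bounds $\|w_2(\cdot)\|$ by $\kappa_1*\varphi$ with $\varphi$ integrable. Hence $\int N_{w_2}<\infty$. The second identity, (A4) and (A5) now give
$$\|K_1w_2\|_1\le C\int N_{w_2}\le C'\|w_1\|_1.$$
Finally, $\|w_2\|_1\le2\|K_1w_1\|_1+2\|K_1w_2\|_1\le C''\|f\|_1$. ∎

### 3. Proof of Theorem 1

(i) Write $\mathsf T=(c,k)$. Testing coercivity on $\delta^{-1/2}1_{[0,\delta]}x$ and letting $\delta\downarrow0$ gives $c\ge m$. It suffices to factor $c^{-1/2}\mathsf Tc^{-1/2}$ and multiply its factor on the right by $c^{1/2}$. We therefore assume $c=1$.

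By Lemma 1, there is a unique $w\in X$ with
$$(1+K)w=-k\quad\text{on }\mathbb R_+.\tag{A6}$$
By (A2), the function $\xi_{-\tau}w(\tau)-w(\tau)\xi$ solves the homogeneous equation, so it vanishes almost everywhere. Separability allows one null set for all $\xi$. Thus $\mathsf W=(1,w)$ lies in $\mathcal W$.

Equation (A6) says that $\mathsf T\mathsf W$ vanishes at positive lags. So does $\mathsf W^*\mathsf T\mathsf W$. This product is self-adjoint with instantaneous coefficient $1$, and therefore equals $1$. The element $\mathsf B=\mathsf W^*\mathsf T=(\mathsf T\mathsf W)^*$ lies in $\mathcal W+\mathcal W^*$ and vanishes at negative lags. Hence $\mathsf B\in\mathcal W$ and $\mathsf B\mathsf W=1$.

Repeat the construction for $(1,\zeta k)$. By Lemma 1, the idempotent $1-\mathsf W_\zeta\mathsf B_\zeta$ depends continuously on $\zeta$. It vanishes at $\zeta=0$, and a nonzero idempotent has norm at least one. It therefore vanishes at $\zeta=1$. Thus $\mathsf W=\mathsf B^{-1}$ and $\mathsf T=\mathsf B^*\mathsf B$.

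For uniqueness, note that any two factors have instantaneous coefficient $c^{1/2}$. The element $\mathsf B_1\mathsf B_2^{-1}=(\mathsf B_2\mathsf B_1^{-1})^*$ vanishes at both positive and negative lags, so it equals $1$.

(ii) On $\mathcal M$ we have $J=\frac12\|z\|^2-\frac12\|\mathsf By-z\|^2$, and $\mathsf B$ is invertible.

(iii) The same identity on $\mathcal K$ shows that the supremum is $\frac12\|\mathsf H^*(1_{[0,L]}\alpha)\|^2$. For any $\mathsf C=(c,k)\in\mathcal B$ and $x\in\mathcal M$, dominated convergence gives
$$\|\mathsf C(1_{[0,L]}x)-1_{[0,L]}\mathsf Cx\|_{\mathcal K}\le\|x\|\int\|k(\tau)\|\sqrt{2(|\tau|\wedge L)}\,d\tau=o(\sqrt L).$$
Applying this to $\mathsf H^*$, $\mathsf R$ and $\mathsf T$ proves both claims.

(iv) Coercivity passes to $(\mathcal G_t)$-adapted controls, so a factor exists in that filtration. By assumption, (4) and (A3) are the same in both filtrations for $(\mathcal G_t)$-adapted kernels. That factor is therefore also a factor in $(\mathcal F_t)$, and uniqueness applies. ∎

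## Appendix B: Verification of the markets

We prove Proposition 1. For $\theta,b>0$, the filter $(\theta+\partial)^{-b}$ has the integrable kernel $\tau^{b-1}e^{-\theta\tau}/\Gamma(b)$. Put $\mathsf E=(1+\partial)^{-1}$. Since $\|\mathsf E\|_1=1$, the binomial series for $(1-\mathsf E)^b$ converges absolutely in $\mathcal W$.

(a) Take $\mathsf R=\mathsf E$. Then $u=\mathsf Cy$ with $\mathsf C=1+(\beta-1)\mathsf E$, and
$$\mathsf T=\mathsf C^*(\eta+\mathsf G+\mathsf G^*)\mathsf C+\mathsf R^*\Lambda\mathsf R.$$
Coercivity follows from $y=u+(1-\beta)\pi$.

For the other cases, put $\mathsf D=(\theta_m+\partial)^{1-\nu}$. The impact cost is $\frac12\|\mathsf D^{-1}qu\|^2$. We use Marchaud's formula [23],
$$\mathsf Dx_t=\theta_m^{1-\nu}x_t+\int_0^\infty(x_t-x_{t-r})j(r)\,dr,\qquad j(r)=\frac{1-\nu}{\Gamma(\nu)}e^{-\theta_mr}r^{\nu-2}.\tag{B1}$$
By the spectral theorem, $x$ is in the domain of $\mathsf D$ and (B1) holds whenever the integral converges absolutely in norm.

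For $x$ in the domain of $\partial$, write $q_tx_t-q_sx_s=q_t(x_t-x_s)+(q_t-q_s)x_s$. This gives
$$\mathsf Dq=q\mathsf D+\mathsf N_q,\tag{B2}$$
where $\mathsf N_q$ has kernel $(q_t-q_s)j(t-s)$ and lies in $\mathcal W$ by (8). The identity extends to the domain of $\mathsf D$ by closure, on both $\mathcal M$ and $\mathcal K$. It also holds for $q^{-1}$, which inherits (8).

(b) Take $\mathsf R=(\theta_m+\partial)^{-\nu}$. Square-integrable rates correspond to $y$ in the dense domain of $\mathsf D$, with $u=\mathsf Dy+(\beta-\theta_m)\pi$. Then $\mathsf D^{-1}qu=\mathsf Cy$, where
$$\mathsf C=(q-\mathsf D^{-1}\mathsf N_q)+\mathsf D^{-1}q(\beta-\theta_m)\mathsf R\in\mathcal W.$$
Thus $\mathsf T=\mathsf C^*\mathsf C+\mathsf R^*\Lambda\mathsf R$. The first term of $\mathsf C$ extends $\mathsf D^{-1}q\mathsf D$ and has the bounded inverse $q^{-1}-\mathsf D^{-1}\mathsf N_{q^{-1}}$. Hence $\|y\|\le C(\|\mathsf Cy\|+\|\mathsf Ry\|)$, which gives coercivity.

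(c) Take $u=q^{-1}\mathsf Dy$, so that
$$\mathsf R=(\partial+\beta)^{-1}(\mathsf Dq^{-1}-\mathsf N_{q^{-1}}).$$
The filter $(\partial+\beta)^{-1}$ has kernel $\exp(-\int_s^t\beta_rdr)$ and lies in $\mathcal W$. Moreover,
$$(\partial+\beta)^{-1}\mathsf D=\big[1+(\partial+\beta)^{-1}(1-\beta)\big]\mathsf E^\nu(1-\mathsf E)^{1-\nu}\in\mathcal W.$$
Thus $\mathsf R\in\mathcal W$ and $\mathsf T=1+\mathsf R^*\Lambda\mathsf R\ge1$. Finite-cost rates correspond to a dense set of controls orthogonal to the shift-invariant ones. An invariant component of $y$ produces no trade and only adds cost, so admitting it does not change the optimum.

(d) Take $\mathsf R=\mathsf E^\nu$ and $\mathsf C=q(1-\mathsf E)^\nu$, so that $\mathsf T=\mathsf C^*\mathsf C+\mathsf R^*\Lambda\mathsf R$. Coercivity follows from $1+|\omega|^{2\nu}\ge(1+\omega^2)^\nu$. ∎

## Appendix C: Arbitrary volatility

We first study constant risk. We then treat bounded risk by a positive series and remove the bounds by monotone limits.

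### 1. Constant risk

For scalar $x\in\mathcal M$, let $E_x$ be its spectral measure.

**Lemma 2.** *Let $\widehat f$ be even, Borel and bounded below by a positive constant, with $\int\log\widehat f/(1+\omega^2)\,d\omega<\infty$. Let $\widehat f_+$ be a conjugate-symmetric Borel version of its outer factor with $|\widehat f_+|^2=\widehat f$. Suppose $x\in\mathcal M$ and $\widehat f<\infty$ $E_x$-almost everywhere. Then $\mathsf F_+^{-1}x$ is adapted. If $\int\widehat f\,dE_x<\infty$, so is $\mathsf F_+x$.*

*Proof.* The linear past of $x$ is adapted, and it corresponds to the closed span of $\{e^{i\omega\tau}:\tau\ge0\}$ in $L^2(E_x)$. By the Szegő–Krein alternative [24, Chapter 4], this span is either all of $L^2(E_x)$ or $L^2(E_x^{\rm sing})\oplus\phi^{-1}H^2$. Here $E_x^{\rm sing}$ is the singular part, $\phi$ is outer, and $|\phi|^2$ is the density of $E_x$.

In the second case, any outer $\chi\in L^2(E_x)$ makes $\chi\phi$ outer and square integrable, hence an element of $H^2$. In both cases $\chi$ belongs to the span. Take $\chi=1/\widehat f_+$ and $\chi=\widehat f_+$. ∎

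For square-integrable $\pi$, (11) gives $Q_\lambda(\pi)=\int(\lambda+\psi)\,dE_\pi$, where
$$\psi(\omega)=\eta\omega^2+2\int_0^\infty(1-\cos\omega\tau)g''(\tau)\,d\tau.$$
The assumptions on $g$ imply $\int(1\wedge\tau^2)g''<\infty$, so $\psi$ is the exponent of a symmetric Lévy process $Y$. Its Wiener–Hopf factorization [18, Theorem 45.2] states that $\lambda/(\lambda+\psi)=|\varphi_\lambda|^2$, where
$$\varphi_\lambda(\omega)=\exp\int_0^\infty\frac{e^{-\lambda t}}t\int_{(0,\infty)}(e^{i\omega x}-1)\,\mathbb P(Y_t\in dx)\,dt$$
is the transform of a driftless infinitely divisible law on $[0,\infty)$. This function is continuous and has no zeros on the closed upper half-plane. Its inner factor can therefore only be a pure delay, which the absence of drift excludes. Thus $\widehat h_\lambda=\lambda^{-1/2}\varphi_\lambda$.

An infinitely divisible law is absolutely continuous if it has a Gaussian part, or if its Lévy measure is infinite and absolutely continuous [18, Theorem 27.7]. A compound Poisson law with absolutely continuous jumps is absolutely continuous away from zero. Applying these facts to $Y_t$ and then to $\varphi_\lambda$, we obtain
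$$\mathsf H_\lambda\in\mathcal W,\qquad h_\lambda\ge0,\qquad\|\mathsf H_\lambda\|_1=\lambda^{-1/2}.$$
By Lemma 2, the admissible positions are exactly $\mathsf H_\lambda y$ with $y\in\mathcal M$, and $Q_\lambda(\mathsf H_\lambda y)=\|y\|^2$.

### 2. Bounded risk

Let $0<\lambda_0\le\Lambda\le\lambda$. The problem has the form (6) with $\mathsf R=\mathsf H_\lambda$ and $\mathsf T=1-\mathsf V$. The norm of $\mathsf V$ in $\mathcal B$ is at most $1-\lambda_0/\lambda$, so Theorem 1 applies.

The filter $\mathsf Y=\mathsf B^{-1}c^{1/2}$ has instantaneous coefficient $1$, and $\mathsf T\mathsf Y=\mathsf B^*c^{1/2}$ vanishes at positive lags. Hence
$$\mathsf Y=1+[\mathsf V\mathsf Y]_+.$$
The right side is a contraction in $\mathcal B$, and iterating it gives (12). Shifts and conditional expectations preserve positivity. Every term of (12) is therefore nonnegative and nondecreasing in $\lambda-\Lambda$, and so is $c^{-1/2}$.

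We check that the result does not depend on the upper bound $\lambda$. Take $\lambda'>\lambda$ and apply the construction with bound $\lambda'$ to the constant risk $\lambda$. It yields $\mathsf H_{\lambda'}\mathsf U$, where $\mathsf U$ is deterministic, nonnegative and invertible in $\mathcal W$. The transform of this product is outer and positive at zero, with squared modulus $1/(\lambda+\psi)$. Hence $\mathsf H_{\lambda'}\mathsf U=\mathsf H_\lambda$.

For the risk $\Lambda$, the operators built from $\lambda$ and $\lambda'$ then satisfy $\mathsf T=\mathsf U^*\mathsf T'\mathsf U$. Uniqueness in Theorem 1 gives $\mathsf B=\mathsf B'\mathsf U$, so $\mathsf H_\lambda\mathsf B^{-1}=\mathsf H_{\lambda'}\mathsf B'^{-1}$. Using a common upper bound for two risk processes now proves (ii) in the bounded case. It follows that the limits in (iii) are monotone and preserve (ii).

### 3. Removing the bounds

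The function $\tau\mapsto\|\pi_\tau-\pi_0\|$ is subadditive. When the supremum in (11) is finite, it is therefore the limit as $\tau\downarrow0$, so $Q_\Lambda$ is a quadratic form. By Fatou's lemma, $Q_\Lambda$ is lower semicontinuous under almost sure convergence. Since $\Lambda>0$, a Cauchy sequence for $Q_\Lambda$ converges in probability. The admissible positions thus form a Hilbert space.

We have $(\mathbb E|\alpha\pi|)^2\le\mathbb E[\alpha^2/\Lambda]\,Q_\Lambda(\pi)$. Riesz's theorem gives a unique optimizer $\mathsf K\alpha$, linear and continuous in $\alpha\in L^2(\Lambda^{-1}d\mathbb P)$, with $2v^\star=\mathbb E[\alpha\,\mathsf K\alpha]$. We prove $\mathsf K\alpha=\mathsf H_\Lambda\mathsf H_\Lambda^*\alpha$, starting with bounded nonnegative $\alpha$ in this class. Write $J_\Lambda$ for the objective.

*Upper bound.* Suppose $\Lambda\ge\lambda_0>0$, and let $\pi^n$ be the optimizer for $\Lambda\wedge n$. The kernels decrease and are dominated by $h_{\lambda_0}$. Hence $\pi^n$ decreases boundedly to $\pi=\mathsf H_\Lambda\mathsf H_\Lambda^*\alpha$. Fatou's lemma gives $Q_\Lambda(\pi)\le\liminf Q_{\Lambda\wedge n}(\pi^n)$. Therefore
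$$J_\Lambda(\pi)\ge\limsup J_{\Lambda\wedge n}(\pi^n)\ge\sup J_\Lambda,$$
and $\pi=\mathsf K\alpha$.

*Lower bound.* For general $\Lambda$, let $\pi^\varepsilon$ be the optimizer for $\Lambda\vee\varepsilon$. By monotone convergence, $\pi^\varepsilon$ increases to $\mathsf H_\Lambda\mathsf H_\Lambda^*\alpha$ as $\varepsilon\downarrow0$. For every bounded admissible $\pi'$,
$$J_\Lambda(\pi^\varepsilon)\ge J_{\Lambda\vee\varepsilon}(\pi^\varepsilon)\ge J_{\Lambda\vee\varepsilon}(\pi')\longrightarrow J_\Lambda(\pi').$$
Truncating a position at $\pm n$ does not increase (11), and the gains of the truncations converge. Bounded positions therefore approach the supremum of $J_\Lambda$. It follows that $\pi^\varepsilon$ is a maximizing family. It converges to $\mathsf K\alpha$ in the Hilbert norm, hence in probability, which identifies the limit.

*General signals.* For $\alpha\ge0$, apply the result to $\alpha\wedge n$ and use monotone convergence and continuity of $\mathsf K$. Tonelli's theorem gives
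$$\mathbb E[\alpha'\,\mathsf K\alpha]=\mathbb E[(\mathsf H_\Lambda^*\alpha')(\mathsf H_\Lambda^*\alpha)]<\infty$$
for nonnegative $\alpha,\alpha'$ in the class. Splitting a signal into positive and negative parts proves (9) and the absolute convergence in (10). Finally, the strictly positive signal $\Lambda\wedge1$ has a finite forecast, so $h_\Lambda$ is finite almost everywhere. This proves Theorem 2. ∎

## Appendix D: Noisy bleeding

We prove Proposition 2. The Poisson formula for outer functions gives
$$\ell c_\ell^2=\exp\Big[-\frac1\pi\int\frac\beta{\beta^2+\omega^2}\log\Big(1+\frac{(\beta^2+\omega^2)\widehat g}\ell\Big)d\omega\Big],$$
which increases continuously to $1$. On $[\lambda,\infty)$, the left side of (16) increases strictly from $0$ to $1$, while the right side is nonincreasing and tends to $0$. The root therefore exists and is unique.

Let $\mathsf B_\ell$ be the deterministic factor of $1+\ell\mathsf R^*\mathsf R$ from Theorem 1. Comparing outer functions gives $\mathsf H_\ell=\mathsf R\mathsf B_\ell^{-1}$. In (15) we have $\mathbb E_tn_{t+r}=e^{-\beta r}n_t$, so $\mathsf H_\ell^*n=c_\ell n$. Itô's isometry gives $\|n\|^2=\sigma^2\|\pi\|^2/(2\beta)$. Expanding $\pi=\mathsf Ry+n$, we find
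$$\|y\|^2+\ell\|\pi\|^2=\|\mathsf B_\ell y+\ell c_\ell n\|^2+\ell(1-\ell c_\ell^2)\|n\|^2.$$
By (16), the last term equals $(\ell-\lambda)\|\pi\|^2$. The friction is thus $\frac12\|x\|^2$, with $x=\mathsf B_\ell y+\ell c_\ell n$. Eliminating $y$ and using stochastic Fubini gives
$$\pi=\mathsf H_\ell x+(1-\ell c_\ell\mathsf H_\ell)n=\mathsf H_\ell x+\Sigma\pi.\tag{D1}$$

Put $e(t)=e^{-\beta t}1_{t>0}$, so that $p=e-\ell c_\ell\,h_\ell*e$. We have $\langle e,h_\ell*e\rangle=c_\ell\|e\|_2^2$ and $|\widehat h_\ell|^2\le1/\ell$. Therefore
$$\|\Sigma\|^2=\sigma^2\|p\|_2^2\le\frac{\sigma^2}{2\beta}(1-\ell c_\ell^2)=1-\frac\lambda\ell<1.$$
Each $x\in\mathcal M$ now determines a unique $\pi$ through (D1), and $y=\mathsf B_\ell^{-1}(x-\ell c_\ell n)$ completes an admissible pair. Hence $J=\langle\mathsf H^*\alpha,x\rangle-\frac12\|x\|^2$ with $x$ ranging over $\mathcal M$, which proves (9). Under the orthogonality assumption $\Sigma^*\alpha=0$, so $\mathsf H^*\alpha=\mathsf H_\ell^*\alpha$. ∎
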